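# Schema Dependence of Query-Based Relational Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A query-based relational learner finds a Horn definition by asking membership and equivalence queries about legal database instances. We study how the schema affects the best possible learner, when hypotheses are Horn definitions over the schema and cost is the total size of the queries.

We first prove a dichotomy for schemas that have connected, weakly acyclic disjunctive dependencies and an unconstrained binary relation. If the legal instances are closed under direct products, Horn definitions are learnable in polynomial time. Otherwise every algorithm has cost $2^{s^{\Omega(1)}}$ on targets of size $s$. The lower bound is unconditional. It also holds for one schema with cyclic dependencies that use no disjunction.

We then prove that every schema has an information equivalent schema on which Horn definitions, and even recursive range-restricted Horn expressions, are learnable at polynomial cost, with no bound on running time. It is obtained by adding one ternary relation that depends only on the active domain. The same targets can therefore cost $2^{s^{\Omega(1)}}$ on one schema and polynomially much on an equivalent one. Composition and decomposition never cause such a gap.

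## 1 Introduction

The same data can be stored under many schemas. A user who teaches a concept to a database system by answering questions would like the effort not to depend on which schema the designer picked.

Picado, Termehchy, Fern and Ataei [16] introduced this requirement under the name *schema independence*. They compare schemas that are connected by a bijective Horn transformation. For query-based learning, they set the known upper bound for Khardon's algorithm A2 [13] on one schema against the known lower bound on another, and conclude that the schema matters.

This leaves three basic questions. With the data and the targets held fixed, can the schema change what *any* algorithm is able to learn? Which schemas are the bad ones? Is there a best one?

**Example 1.1.** Let $\mathcal S_0$ have the relations *student*$(x)$, *professor*$(x)$ and *publication*$(t,x)$, with no constraints. Let $\mathcal S_1$ add *person*, the union of *student* and *professor*. Let $\mathcal S_2$ further add *pick*$(x,y,z)$, which holds for values of the database when $x=y$ or $x=z$. The three schemas are connected by bijective Horn transformations.

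Horn definitions over $\mathcal S_0$ are learnable in polynomial time [5]. We prove that learning the definitions of size $s$ over $\mathcal S_1$ costs $2^{s^{\Omega(1)}}$, whatever the algorithm. Over $\mathcal S_2$, those same definitions can be learned with polynomially many membership queries and $O(s\log s)$ equivalence queries of size polynomial in $s$.

Our contributions are as follows.

- We show that composition and decomposition change the cost of learning at most polynomially (Section 4).
- We call a schema *convex* if its legal instances are closed under direct products. We give a polynomial-time learner for every convex, weakly acyclic schema (Section 5).
- We prove a $2^{s^{\Omega(1)}}$ lower bound for every non-convex schema with connected dependencies and an unconstrained binary relation. This completes the dichotomy. We also show that convexity does not suffice without weak acyclicity (Section 6).
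- We show that adding *pick* to any schema gives a schema that is best among all equivalent ones, up to polynomial overhead. On it, Horn definitions and recursive range-restricted Horn expressions have polynomial query cost (Section 7).

## 2 Background

### 2.1 Related Work

Information equivalence of schemas was studied by Hull [12], and the learning model is Angluin's [2]. For function-free Horn expressions with $k$ variables per clause and arity $a$, Khardon's upper bound grows as $k^{a+3k}$ and his lower bound as $k^a$ [13]. He identifies the exponential dependence on $k$ as the main gap. The comparison in [16] applies these bounds to two vocabularies, and the bounds separate when $a$ exceeds roughly $3k$. We instead fix one class of targets and ask about corresponding legal instances.

Ten Cate, Dalmau and Kolaitis [5] learn unions of conjunctive queries without constraints by taking products and minimizing examples. Section 5 extends their method to weakly acyclic dependencies [7]. The link between products and constraints without disjunction is classical [6, 15]. Learning of tree-shaped queries under ontologies, and of ontologies themselves, is studied in [8, 14].

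Our lower bounds use the adversary behind the certificate method [10]. Hellerstein and Raghavan [11] prove that $t$-term DNF is not polynomial-query learnable with $t^{1+\varepsilon}$-term hypotheses. We must exclude much larger hypotheses, so we give a separate construction. It combines expander codes [17] with the use of random terms for approximate counting [1].

Section 7 simulates the halving algorithm by a sampled vote, as in [4]. It is known that disjunctions of equalities can define other disjunctions [3], and that auxiliary tables can merge rules [9]. We need a polynomial-size translation of this kind that is correct on all instances and introduces no new values.

### 2.2 Basic Definitions

A *schema* $\mathcal S$ consists of finitely many relation symbols of positive arity and a finite set $\Sigma$ of dependencies. An *instance* is a finite set of facts. It is *legal* if it satisfies $\Sigma$. A *dependency* has the form
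$$\forall\bar x\,\big(\varphi(\bar x)\to\psi_1\vee\dots\vee\psi_q\big),\qquad q\ge0 .$$
The body $\varphi$ is a nonempty conjunction of atoms that contains all of $\bar x$. Each disjunct is an existentially quantified conjunction of atoms and of equalities between variables of $\bar x$.

A set of atoms is *connected* if it cannot be split into two nonempty parts with no common variable. A dependency is connected if $\varphi$ is connected and the atoms of each $\varphi\wedge\psi_j$ are connected. Keys, inclusion dependencies, and covering and disjointness constraints are examples. Connected dependencies are preserved under disjoint unions. A relation is *unconstrained* if it occurs in no dependency.

A *position* is a relation symbol with an argument index. The schema is *weakly acyclic* [7] if positions can be given ranks $1,\dots,d$ with the following property. Suppose a variable occurs at position $\pi$ of a body and also in an atom of a disjunct $\psi$. Then the rank of $\pi$ is at most the rank of each position of that variable in $\psi$, and it is less than the rank of each position of an existential variable of $\psi$.

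A *Horn definition* is a finite set of clauses $T(\bar x)\leftarrow A_1,\dots,A_m$, where $T$ is a target relation outside the schema and the $A_i$ are atoms over the schema. Clauses have nonempty bodies and no constants. They are range-restricted: every head variable occurs in the body. Equalities in a body are removed by substitution.

An *example* is a pair $(I,\bar a)$ with $I$ legal. A definition *accepts* it if some clause derives $T(\bar a)$ from $I$. Acceptance is preserved under homomorphisms. A single clause accepts the direct product of two examples iff it accepts both.

A *Horn transformation* gives each relation of one schema by a Horn definition over another. As in [16], two schemas are *equivalent* if some Horn transformation is a bijection between their legal instances and has a Horn inverse.

Size means number of symbols. The schema and the arity of $T$ are fixed, and constants and degrees of polynomials may depend on them.

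## 3 Framework

### 3.1 Query-Based Learning

A teacher holds a target definition of size at most $s$, and the algorithm knows $s$. A *membership query* asks whether the target accepts a given example, in which case the example is *positive*. An *equivalence query* proposes a Horn definition over the schema. If it agrees with the target on all examples, the algorithm succeeds. Otherwise the teacher returns any example on which the two differ.

The *cost* of a run is the total size of its queries. Sizes must be counted, because every query can be translated to every equivalent schema if its size is ignored.

**Definition 3.1.** Horn definitions over $\mathcal S$ are *learnable at polynomial cost* if some algorithm always succeeds and, at every moment, its cost is polynomial in $s$ and the size $\nu$ of the largest counterexample so far. Learnability *in polynomial time* is defined in the same way.

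**Definition 3.2.** $\mathcal S$ is *hard* if there is $c>0$ such that the following holds for every algorithm, even a randomized one with unlimited time, and all large $s$. For some target of size at most $s$ and some teacher, with probability at least $1/2$, the cost exceeds $2^{s^c}$ before the algorithm succeeds or receives a counterexample of size greater than $s$.

### 3.2 Convexity

A schema is *convex* if the direct product of any two legal instances is legal.

**Lemma 3.3.** *$\mathcal S$ is convex iff every dependency in $\Sigma$ with $q\ge2$ has a disjunct $\psi_j$ such that $\varphi\to\psi_j$ holds in all legal instances.*

*Proof.* If such disjuncts exist, then $\Sigma$ is equivalent to a set of dependencies with $q\le1$, and these are preserved under products. Otherwise, for some dependency and each $j$, there is a legal instance with a match of $\varphi$ that fails $\psi_j$. In the product of these $q$ instances, the combined match fails every disjunct. ∎

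**Theorem 3.4 (Dichotomy).** *Let $\mathcal S$ be weakly acyclic, with connected dependencies and an unconstrained binary relation. If $\mathcal S$ is convex, Horn definitions over $\mathcal S$ are learnable in polynomial time. Otherwise $\mathcal S$ is hard. It is decidable which case holds.*

The theorem follows from Corollary 5.2 and Theorems 5.4 and 6.4. Some assumption like the binary relation is needed, since a schema with only unary relations has finitely many inequivalent definitions.

## 4 Decomposition and Composition

Call an equivalence *conjunctive* if the transformation and its inverse define each relation by a single clause. The decompositions and compositions of [16] are projections and joins, so they are conjunctive.

**Proposition 4.1.** *Under a conjunctive equivalence, a learner for either schema yields a learner for the other that asks the same number of queries. Sizes of definitions change by a constant factor. Sizes of examples, cost and running time change polynomially.*

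*Proof.* Replacing each atom of a clause by the body that defines it gives one clause, larger by at most a constant factor. This translates targets and hypotheses in both directions. Examples are translated by evaluating fixed clauses, which takes polynomial time. The translations preserve acceptance, so they preserve the validity of each answer. ∎

## 5 Convex Schemas

An example cannot be minimized by deleting arbitrary facts, because the result may be illegal. We therefore fix witnesses for the dependencies in advance.

### 5.1 Layered Examples

Let $\mathcal S$ be weakly acyclic, not necessarily convex. For each existential variable $y$ of each disjunct $\psi$, introduce a function symbol $f_y$. Its arguments $\bar z$ are the body variables that occur in atoms of $\psi$.

A *layered instance* is an instance together with finite sets $\emptyset=D_0\subseteq D_1\subseteq\dots\subseteq D_d$ and functions $f_y$, defined on tuples over $D_{d-1}$, such that:

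- **(L1)** Each $f_y$ maps tuples over $D_{j-1}$ into $D_j$, for $1\le j\le d$.
- **(L2)** A value at a position of rank $j$ lies in $D_j$.
- **(L3)** Every match of the body of a dependency satisfies some disjunct with the witnesses $y=f_y(\bar z)$.

The witnesses in (L3) are defined, by (L2) and weak acyclicity. Layered instances are legal. Conversely, a nonempty legal instance can be layered in polynomial time. Let $D_1=\dots=D_d$ be its set of values. For each $\psi$ and each value of $\bar z$, choose witnesses for the atoms of $\psi$ if there are any, and arbitrary values otherwise.

A *restriction* of a layered instance is given by increasing subsets $D'_j\subseteq D_j$ that satisfy (L1). It keeps the facts that satisfy (L2) for these subsets.

**Lemma 5.1.** *Every restriction is a layered instance. There is a polynomial $b$, computable from $\Sigma$, such that every set of facts on $k$ values lies in a restriction with $|D'_d|\le b(k)$.*

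*Proof.* Consider a match of a body in the restriction, and the disjunct that (L3) provides in the original instance. A body variable at a position of rank $j$ in this disjunct occurs in the body at rank at most $j$, so its value is in $D'_j$. For an existential variable at rank $j$, the values of $\bar z$ are in $D'_{j-1}$, so its witness is in $D'_j$. Hence the required facts are kept.

Let $A$ be the set of values of the given facts. Let $D'_j$ consist of $A\cap D_j$, the set $D'_{j-1}$, and the values of the functions on tuples over $D'_{j-1}$. This restriction keeps the facts. Each of the $d$ steps increases the size polynomially. ∎

**Corollary 5.2.** *Convexity is decidable for weakly acyclic schemas.*

*Proof.* Suppose a legal instance violates $\varphi\to\psi_j$. Any restriction that keeps the match of $\varphi$ still violates it. So the condition in Lemma 3.3 needs to be checked only on instances of a computable size. ∎

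A positive layered example is *minimal* if no proper restriction of it is positive. The procedure *Shrink* repeatedly removes one value from one layer, provided that the result is a restriction and a membership query shows it to be positive.

**Lemma 5.3.** *On a positive layered example, Shrink runs in polynomial time and returns a minimal example with $|D_d|\le b(s)$.*

*Proof.* Suppose the current example has a proper positive restriction $(D'_j)$. Take the least $j$ with $D'_j\ne D_j$, and a value in $D_j\setminus D'_j$. Removing this value from $D_j$ alone gives a restriction, because $D'_{j-1}=D_{j-1}$. That restriction contains $(D'_j)$, so it is positive. Thus Shrink stops only at a minimal example. The size bound follows by applying Lemma 5.1 to a match of a target clause. ∎

### 5.2 The Learning Algorithm

Now let $\mathcal S$ also be convex. By Lemma 3.3 we may assume that each dependency has at most one disjunct, and the ranks remain valid. The product of two layered examples, with layers and functions taken componentwise, is then layered.

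The *canonical clause* of $(I,\bar a)$ has head $T(\bar a)$ and body $I$, with values read as variables. It accepts exactly the examples into which $(I,\bar a)$ maps homomorphically.

```
Algorithm 1: Learning over a convex schema
  L ← empty list
  while the canonical clauses of L receive a counterexample B:
      layer B
      if A × B is positive for some A in L:
          replace one such A by Shrink(A × B)
      else:
          append Shrink(B) to L
```

**Theorem 5.4.** *Over every convex, weakly acyclic schema, Algorithm 1 learns Horn definitions in polynomial time.*

*Proof.* All members of $L$ are positive, so the hypothesis accepts only positive examples. Each counterexample $B$ is therefore positive, and no member of $L$ maps into it.

No target clause accepts two members of $L$. Indeed, a replacement for $A$ maps into $A$, so it is accepted by no new clause. An example is appended only if no clause accepts both it and an existing member. Hence $|L|\le s$.

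Suppose $A'$ replaces $A$, and let $\pi$ be the first projection. The images under $\pi$ of the layers of $A'$ satisfy (L1). They define a restriction of $A$ that contains the image of $A'$ and is therefore positive. Since $A$ is minimal, $\pi$ is onto in every layer. So the total size of the layers does not decrease.

If this total stays the same, then $\pi$ is a bijection and maps facts injectively. In that case $A'$ has fewer facts than $A$. Otherwise $\pi^{-1}$ followed by the second projection would map $A$ into $B$.

By Lemma 5.3, both the total size of the layers and the number of facts are polynomial in $s$. So each entry of $L$ is replaced polynomially often. Each round takes polynomial time. ∎

## 6 Hard Schemas

### 6.1 The Adversary

We look for a labeling that agrees with a random small target on any given example, but that no small definition computes.

**Lemma 6.1.** *Suppose that for every large $r$ there are a labeling $\lambda$ of the examples and a random target of size $r^{O(1)}$ such that:*

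1. *On each example of size at most $2^r$, the target differs from $\lambda$ with probability at most $2^{-r}$.*
2. *Each definition with fewer than $2^r$ clauses differs from $\lambda$ on some example of size $r^{O(1)}$.*

*Then the schema is hard.*

*Proof.* Choose $r=s^{\Omega(1)}$ so that both polynomial bounds are at most $s$. Until the cost exceeds $2^{r-1}$, answer membership queries by $\lambda$ and equivalence queries by the examples in (2). This run is independent of the target and contains at most $2^{r-1}$ answers. By (1), all of them are valid for the random target with probability at least $1/2$. By averaging, the same holds for some fixed target. Its teacher gives these answers as long as they are valid. ∎

Fix $\alpha=2^{-14}$, a large $r$, and $Q=4r^3/\alpha$. We use a family of subsets of $[Q]$, called *checks*. A check is *lone* for $X\subseteq[Q]$ if it contains exactly one element of $X$.

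**Lemma 6.2.** *There is a family of at most $Q/2$ checks, each of size at most 32 and with every element in at most 8 of them, such that:*

1. *Every $X$ with $|X|\le\alpha Q$ has at least $|X|$ lone checks.*
2. *Every $S$ with $|S|>Q/2$ contains a set $X$ with $|X|>\alpha Q$ and no lone check.*

*Proof.* Let each element choose 8 of $Q/4$ bins, independently and uniformly. If a set of $j$ elements hits at most $5j$ bins, then at least $3j$ of its $8j$ choices repeat an earlier choice. For $j\le\alpha Q$, the probability that this happens for some set of size $j$ is at most
$$(eQ/j)^j\,2^{8j}\,(32j/Q)^{3j}\le(e/32)^j .$$
These bounds sum to less than 1. So we can fix choices for which every such set hits more than $5j$ bins, and therefore hits more than $2j$ bins exactly once.

Split each bin into as few checks of size at most 32 as possible. This gives at most $Q/4+8Q/32=Q/2$ checks, and (1) holds.

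For (2), start from $S$ and repeatedly delete the element of a lone check. A check used in this way becomes empty, so there are at most $Q/2$ deletions. The remaining set is nonempty and has no lone check. By (1), its size exceeds $\alpha Q$. ∎

Let $n=rQ$. We view $w\in\{0,1\}^n$ as $r$ *rows*, each a subset of $[Q]$ with its own copy of the checks. We call $w$

- a *unit* if every row has exactly one element;
- *light* if every row has at most $r$ elements;
- *heavy* if some row has more than $\alpha Q$ elements.

By Lemma 6.2(1), if every row has at most $r$ lone checks, then $w$ is light or heavy.

Let $g$ be the disjunction of $r$ independent random terms. Each term contains each literal $w_i=0$ independently with probability $1/(2r^2)$, and no other literals.

**Lemma 6.3.** *A given light vector is rejected by $g$ with probability at most $2^{-r}$. A given heavy vector is accepted with probability at most $2^{-r}$.*

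*Proof.* A light vector has at most $r^2$ ones, so each term accepts it with probability at least $1/2$. A heavy vector is accepted with probability at most $r\exp(-\alpha Q/(2r^2))=re^{-2r}$. ∎

### 6.2 Non-convex Schemas

**Theorem 6.4.** *Every non-convex schema with connected dependencies and an unconstrained binary relation $E$ is hard, for each arity of the target.*

*Proof.* We first treat targets of arity zero.

*A bit.* Take a dependency for which the condition of Lemma 3.3 fails. Delete disjuncts from it as long as it remains true in all legal instances. At least two remain, and we renumber them $\psi_0,\psi_1,\dots$. For $b\in\{0,1\}$, minimality gives a legal instance $K_b$ with a match $\bar a_b$ of $\varphi(x_1,\dots,x_t)$ that satisfies $\psi_b$ and no other remaining disjunct. We may assume that $E$ is empty in $K_b$, and that $n>t$.

For $1\le i\le n$, let $\mu_i$ consist of a directed $E$-cycle on new variables $c_1,\dots,c_{n+i}$ and the atoms $E(c_j,x_j)$ for $j\le t$. Let $G_i$ and $G_{i,b}$ be the existential closures of $\mu_i\wedge\varphi$ and $\mu_i\wedge\varphi\wedge\psi_b$. On legal instances, $G_i$ is equivalent to $\bigvee_bG_{i,b}$. Put
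$$B=\bigvee_i\Big((G_{i,0}\wedge G_{i,1})\vee\bigvee_{b\ge2}G_{i,b}\Big).$$

*The targets.* For a DNF $f$ on $n$ variables, let $f(G)$ result from replacing each literal $w_i=b$ by $G_{i,b}$. Define
$$h_f=\bigwedge_iG_i\ \wedge\ \big(B\vee f(G)\big).$$
Distributing the outer conjunction gives a Horn definition of size polynomial in $n$ and the size of $f$.

On a legal instance where some $G_i$ fails or $B$ holds, the value of $h_f$ does not depend on $f$. On any other legal instance, exactly one of $G_{i,0},G_{i,1}$ holds for each $i$. Such an instance *encodes* a vector $w$, and $h_f$ has value $f(w)$.

Call $w$ *flagged* if some row has at least 9 lone checks. Checks have bounded size, so this property has a DNF of polynomial size. The random target is $h_f$ for $f=\text{flagged}\vee g$. The labeling $\lambda$ is $h_F$, where $F$ accepts the vectors that are flagged or light. An unflagged vector is light or heavy, so Lemma 6.3 gives condition (1) of Lemma 6.1.

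*Instances on which clauses act as terms.* Let $M_{i,b}$ be a copy of $K_b$ with a new $E$-cycle of length $n+i$, attached to $\bar a_b$ as in $\mu_i$.

For all $i\ne j$ and $b,b'\in\{0,1\}$, build a *filler* as follows. Take $M_{i,b}\times M_{j,b'}$, replace every value $(u,v)$ with $u$ in $K_b$ by $u$, and add the facts of $K_b$. Outside $E$, the filler has exactly the facts of $K_b$, so it is legal. Values of $K_b$ and $K_{b'}$ have no outgoing $E$-edge. A closed $E$-walk in the filler therefore projects to both cycles. Its length is a common multiple of $n+i$ and $n+j$, and exceeds $2n$.

Let $I_w$ be the disjoint union of all fillers and the instances $M_{i,w_i}$. It is legal and has polynomial size.

We check that $I_w$ encodes $w$. The query $G_{i,b}$ is connected, and no number in $\{n+1,\dots,2n\}$ divides another. So any match lies in $M_{i,w_i}$ and rotates its cycle. Each $x_j$ occurs in $\varphi$ and must map into $K_{w_i}$. Thus the rotation preserves $\{c_1,\dots,c_t\}$ and is the identity. Hence $\bar x$ maps to $\bar a_{w_i}$, and $G_{i,b}$ holds iff $b=w_i$.

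Now consider a connected component of any clause body. If it maps into $M_{i,b}$ and $M_{j,b'}$ with $i\neq j$, then it maps into their product and so into a filler. A component that maps into a filler is true in every $I_w$. The truth of any other component depends on at most one bit of $w$. So on the instances $I_w$, every clause is either false or a conjunction of literals.

*No small definition computes $\lambda$.* Suppose a definition with fewer than $2^r$ clauses accepts $I_w$ for all $Q^r$ units $w$. Then one of the corresponding terms accepts more than $(Q/2)^r$ units. In some row, these units use a set $S$ of more than $Q/2$ elements. In that row the term has no positive literal, and it has no negative literal on $S$.

Take an accepted unit and replace this row by the set $X\subseteq S$ of Lemma 6.2(2). The term accepts the new vector $w^*$. But $w^*$ is heavy and unflagged, so $\lambda$ rejects $I_{w^*}$. This proves condition (2).

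For a target of positive arity, give every target clause the head $T(z,\dots,z)$ and the extra atom $E(z,z)$, with $z$ new, and change $\lambda$ accordingly. Add a fact $E(o,o)$ on a new value to each $I_w$, and use the tuple $(o,\dots,o)$. A component that contains a head variable or maps into this loop has a truth value independent of $w$. The rest of the proof is unchanged. ∎

**Corollary 6.5.** *Let $\mathcal R$ be a convex schema that satisfies the assumptions of Theorem 3.4. Let $\mathcal S$ add a view of positive arity, defined by clauses with connected bodies that avoid the unconstrained binary relation. If the view agrees with one of its clauses on all legal instances, Horn definitions over $\mathcal S$ are learnable in polynomial time. If it has several clauses and agrees with none of them, $\mathcal S$ is hard.*

*Proof.* In the first case, apply Theorem 5.4 and Proposition 4.1. In the second, express the view by connected dependencies: each body implies the view, and the view implies the disjunction of the bodies. The last dependency fails the condition of Lemma 3.3, so Theorem 6.4 applies. ∎

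### 6.3 Cyclic Dependencies

Without weak acyclicity, a convex schema can be hard, because the informative examples can be forced to be very large.

**Theorem 6.6.** *There is a convex schema that is hard for unary targets and whose dependencies are keys, inclusion dependencies and connected Horn rules without existential variables.*

*Proof.* Each check meets a bounded number of others. So the checks can be colored with a constant number of colors such that checks of one color are disjoint and have equal size. The schema has relations *Zero*, *Next*, *List* and *Pair*, of arities 1, 2, 3 and 6, and a relation $\mathit{Check}_\kappa$ for each color $\kappa$. Its dependencies are:

- The first attribute is a key of *Next*, of *List* and of *Pair*.
- $\mathit{Pair}[4,5,6]\subseteq\mathit{Pair}[1,2,3]$, and $\mathit{Pair}[i,i+3]\subseteq\mathit{Next}$ for $i=1,2,3$.
- For all $\kappa$ and $i$: $\ \mathit{Check}_\kappa(y,u_1,\dots,u_m)\wedge\mathit{Next}(y,y)\wedge\bigwedge_{j\ne i}\mathit{Zero}(u_j)\to\mathit{Zero}(u_i)$.

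*The targets.* Let the body $\Gamma$ contain the atoms $\mathit{List}(z_{i-1},c_i,z_i)$ for $1\le i\le n$. For the $t$-th check of each row, with variables $x_t,y_t$ private to that row, it also contains:

- an atom $\mathit{Check}_\kappa(y_t,\dots)$ that lists the variables $c_i$ of the check;
- a *Next*-cycle through $y_t$ whose length is the $t$-th prime $p_t$;
- an atom $\mathit{Pair}(x_t,y_t,x_{t+1},\cdot,\cdot,\cdot)$ with three new variables.

The target has one clause for each term of $g$. Its head is $T(z_0)$, and its body is $\Gamma$ together with $\mathit{Zero}(c_i)$ for each literal $w_i=0$ of the term.

If $\Gamma$ matches an example, the key of *List* determines all the $c_i$. Define $w$ by setting $w_i=0$ iff $\mathit{Zero}(c_i)$ holds. The target then has value $g(w)$. Let $\lambda$ accept iff $\Gamma$ matches and $w$ is not heavy.

*Condition (1).* Fix a match and a row, and write $\sigma$ for the partial function *Next*. If check $t$ is lone, the last dependency forces $\sigma(y_t)\ne y_t$. So $y_t$ has period exactly $p_t$. By the inclusion dependencies and the key of *Pair*, the value $\sigma^j(x_t)$ exists for all $j$ and determines $\sigma^j(y_t)$ and $\sigma^j(x_{t+1})$. Hence $\sigma^j(x_1)$ takes at least $\prod_{t\text{ lone}}p_t$ different values.

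In an example of size at most $2^r$, each row therefore has at most $r$ lone checks. So $w$ is light or heavy, and Lemma 6.3 applies.

*Condition (2).* Let $w$ have at most 8 lone checks per row. Put $q_t=p_t$ if check $t$ is lone and $q_t=1$ otherwise, and let $P$ be the product of the $q_t$ in the row. Define an instance $J_w$ on the values $z_i$, $c_i$, $(y_t,j)$ with $j$ modulo $q_t$, and $(x_t,j)$ with $j$ modulo $P$, as follows.

- *List* and *Check* are as in $\Gamma$, with $(y_t,0)$ for $y_t$.
- *Next* increments $j$.
- *Pair* holds on $(x_t,j),(y_t,j),(x_{t+1},j)$ followed by their three successors.
- $\mathit{Zero}(c_i)$ holds iff $w_i=0$.
- One further value $o$ satisfies $R(o,\dots,o)$ for every relation $R$.

The example $(J_w,z_0)$ is legal, has polynomial size, matches $\Gamma$ and yields $w$.

Call $z_i$, $c_i$, $x_t$ or $y_t$ the *name* of the corresponding values. In a fact that avoids $o$, the relation and the name at any one position determine the names at all positions, independently of $w$. So a clause variable that is connected to the head receives the same name in every match into any $(J_w,z_0)$.

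Suppose a definition with fewer than $2^r$ clauses accepts all units. As before, the units accepted by one clause use a set $S$ of more than $Q/2$ elements in some row. Let $w^*$ have the set $X\subseteq S$ of Lemma 6.2(2) in that row, and let its other rows be empty. Then $w^*$ has no lone check, so $J_{w^*}$ has one value for each name.

Map the variables connected to the head to the values with their names, and all other variables to $o$. This preserves all atoms other than *Zero*. If a variable named $c_i$ occurs in a *Zero* atom, then $w_i=0$ in every accepted unit, so $w^*_i=0$. Thus the clause accepts $(J_{w^*},z_0)$, which $\lambda$ rejects. Lemma 6.1 completes the proof. ∎

## 7 A Best Schema

For any schema $\mathcal S$, let $\mathcal S^+$ add the relation
$$\mathit{pick}(x,y,z)\iff x=y\ \vee\ x=z,$$
where $x,y,z$ range over the values of the instance. Being a value is a union of projections. So *pick* has a Horn definition, whose clauses have heads $\mathit{pick}(x,x,z)$ and $\mathit{pick}(x,y,x)$. The inverse transformation drops *pick*. Hence $\mathcal S$ and $\mathcal S^+$ are equivalent.

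### 7.1 Eliminating Disjunction

A *positive formula* is built from atoms and equalities by $\wedge$, $\vee$ and $\exists$. Its variables range over the values of the instance.

**Lemma 7.1.** *On legal instances of $\mathcal S^+$, every positive formula of size $m$ is equivalent to a Horn definition of size $O(m^2)$.*

*Proof.* Expand the *pick* atoms and move all quantifiers to the front. It suffices to treat the remaining quantifier-free formula $\chi(u_1,\dots,u_k)$.

For each quantifier-free positive $\xi$, we build a conjunctive query $[c,d;\xi]$ of linear size. It expresses $c=d\vee\xi$, provided that the relations in $\xi$ are nonempty. For an equality, let
$$[c,d;x=y]=\exists u,v\ \ \mathit{pick}(u,c,x)\wedge\mathit{pick}(u,d,y)\wedge\mathit{pick}(v,c,y)\wedge\mathit{pick}(v,d,x).$$
This holds if $c=d$ or $x=y$. Otherwise it requires both $(c=y\vee x=d)$ and $(c=x\vee y=d)$, and each of the four combinations gives $c=d$ or $x=y$ after all. The other cases are:
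$$\begin{aligned}
[c,d;\text{false}]&=\mathit{pick}(c,d,d),\\
[c,d;R(\bar x)]&=\exists\bar z\ R(\bar z)\wedge\textstyle\bigwedge_i[c,d;x_i=z_i],\\
[c,d;\xi_1\wedge\xi_2]&=[c,d;\xi_1]\wedge[c,d;\xi_2],\\
[c,d;\xi_1\vee\xi_2]&=\exists e\ [c,e;\xi_1]\wedge[e,d;\xi_2].
\end{aligned}$$

For a set $J$ of relations of $\mathcal S$, let $\chi_J$ be $\chi$ with the atoms of all other relations replaced by false. Let $\eta_J$ say that each relation in $J$ has a tuple whose entries are among $u_1,\dots,u_k$. This is a conjunctive query, because "$v$ is among the $u_i$" is $[v,u_1;\bigvee_iv=u_i]$. Call $J$ *good* if $\chi$ is true in the one-element structure in which exactly the relations of $J$ hold. We claim that
$$\chi\iff\bigvee_{J\text{ good}}\Big(\eta_J\wedge\bigwedge_{i=1}^k[u_1,u_i;\chi_J]\Big).$$

Suppose $\chi$ holds. Let $J$ consist of the relations that have a tuple among the values of the $u_i$. Then $\eta_J$ and $\chi_J$ hold. Identifying all these values preserves $\chi$, so $J$ is good.

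Conversely, suppose the disjunct for a good $J$ holds. By $\eta_J$, the relations in $J$ are nonempty, so the brackets have their intended meaning. If some $u_i\ne u_1$, then $\chi_J$ holds, and so does $\chi$. If all $u_i$ are equal, then $\chi$ follows from $\eta_J$ and the goodness of $J$.

There is a constant number of disjuncts, each of size $O(m^2)$, and every $u_i$ occurs in an atom of each. ∎

**Corollary 7.2.** *Let $\mathcal S'$ be any schema equivalent to $\mathcal S$. A learner over $\mathcal S'$, for any class of targets, yields a learner for the corresponding targets over $\mathcal S^+$ with the same number of queries and polynomially related sizes.*

*Proof.* Unfolding a definition over $\mathcal S'$ gives a positive formula over $\mathcal S$ of linear size. Apply Lemma 7.1, and translate examples as in Proposition 4.1. ∎

### 7.2 Voting

**Lemma 7.3.** *Let $V$ be a finite nonempty multiset of definitions over $\mathcal S^+$, all of the same arity and of size at most $s$. Let $0<\theta\le1$ and $N\ge1$. One can compute a definition $H$ over $\mathcal S^+$, of size polynomial in $s$, $N$ and $1/\theta$, such that:*

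1. *$H$ accepts every example with at most $N$ values that is accepted by at least a fraction $\theta$ of $V$.*
2. *Every example that $H$ accepts, of any size, is accepted by at least a fraction $\theta/2$ of $V$.*

*Proof.* Up to isomorphism, there are $2^{N^{O(1)}}$ structures with at most $N$ elements and a distinguished tuple, legal or not. By Hoeffding's inequality and a union bound, there is a sample $h_1,\dots,h_t$ from $V$, with $t=N^{O(1)}/\theta^2$, whose acceptance rate on each of them is within $\theta/4$ of the rate of $V$. Find such a sample by exhaustive search.

Let $h_i^{\bar y}$ be $h_i$ with every variable required to equal one of $y_1,\dots,y_N$. This positive formula evaluates $h_i$ on the structure induced by $\bar y$. Consider
$$\exists y_1\dots y_N\ \big(\text{at least }3\theta t/4\text{ of }h_1^{\bar y},\dots,h_t^{\bar y}\text{ hold}\big).$$
Threshold functions have monotone formulas of polynomial size [18]. So this is a positive formula of polynomial size, and Lemma 7.1 turns it into a definition $H$.

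For (1), let $\bar y$ list all values of the example. For (2), the structure induced by the witnesses $\bar y$ is accepted by at least a fraction $\theta/2$ of $V$. These definitions also accept the whole example. ∎

### 7.3 The Learning Algorithm

We also cover the recursive targets of A2. A *Horn expression* is a finite set of range-restricted clauses whose heads, as well as bodies, use relations of the schema. An example is now a legal instance, labeled by whether it satisfies all the clauses. Hypotheses are Horn expressions.

**Theorem 7.4.** *For every schema $\mathcal S$, Horn definitions and Horn expressions over $\mathcal S^+$ are learnable at polynomial cost from equivalence queries alone. With polynomially many membership queries, the following bounds are independent of the counterexamples.*

1. *If $\mathcal S$ is weakly acyclic, definitions need only $O(s\log s)$ equivalence queries, each of size $s^{O(1)}$.*
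2. *If the dependencies of $\mathcal S$ have no existential variables, expressions need only $s^{O(1)}$ equivalence queries, each of size $s^{O(1)}$.*

*Proof.* Maintain the set $V$ of candidates of size at most $s$ that are consistent with all answers. Up to renaming, initially $|V|=2^{O(s\log s)}$. Also maintain a number $N$, initially 1.

*Definitions.* Propose the definition $H$ of Lemma 7.3 with $\theta=1/2$. A counterexample that $H$ accepts eliminates at least a quarter of $V$. A counterexample that $H$ rejects and that has at most $N$ values eliminates at least half.

*Expressions.* Let $M=N^{O(1)}$ be the number of possible facts on $N$ values, and let $\theta=1/(2M)$. For each relation $R$, the clauses of a candidate with head $R$ form a Horn definition. An instance violates the candidate iff, for some $R$, this definition accepts a tuple that is missing from $R$. Apply Lemma 7.3 for each $R$, and let $H$ consist of all resulting clauses, with heads $R$.

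A counterexample that violates $H$ violates at least a fraction $\theta/2$ of $V$, and eliminates those candidates. Suppose instead that it satisfies $H$ and has at most $N$ values. Each missing fact is then derived by less than a fraction $\theta$ of $V$, so fewer than half of the candidates are violated. The target is violated, so at least half of $V$ is eliminated.

*Large counterexamples.* In both settings, the remaining case is a counterexample with more than $N$ values. Set $N$ to twice its number of values, and also propose one member of $V$. The extra query succeeds or eliminates a candidate, which guarantees termination. At any moment $N=O(\nu)$, and this case has occurred $O(\log\nu)$ times. The other rounds number $O(\theta^{-1}s\log s)$. So the cost is polynomial.

*Membership queries.* Let $a$ be the largest arity. A match of a target clause is supported by facts of $\mathcal S$ on at most $as$ values: the matched facts of $\mathcal S$, and one fact of $\mathcal S$ that contains each matched value.

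For (1), fix $N=b(as)$. Apply Shrink to the $\mathcal S$-part of each positive counterexample, recomputing *pick* for every query. By the proof of Lemma 5.3, the result has at most $N$ values. It is still positive, and $H$ still rejects it.

For (2), fix $N=as$. Given a counterexample that violates the target, delete values and their facts as long as the target remains violated. Deletion preserves legality and the satisfaction of $H$. At most $as$ values remain.

In both cases $N$ never has to grow. ∎

For a schema without constraints,art (2) has no factor exponential in the number of variables, unlike the bound for A2. The price is the use of *pick* in hypotheses and unrestricted computation between queries.

**Corollary 7.5.** *Let $\mathcal S$ be any schema covered by Theorem 6.4, or the schema of Theorem 6.6 with unary targets. The Horn definitions of size at most $s$ over $\mathcal S$ cost $2^{s^{\Omega(1)}}$ to learn over $\mathcal S$, and are learnable at polynomial cost over the equivalent schema $\mathcal S^+$.*

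*Proof.* A definition over $\mathcal S$ is also a definition over $\mathcal S^+$, with the same size and the same answers on corresponding instances. Apply Theorem 7.4. ∎

An algorithm whose costs are polynomially related on all equivalent schemas therefore has cost $2^{s^{\Omega(1)}}$ on some schemas where polynomial cost is possible. This applies to algorithms that write their hypotheses over the given schema.

## 8 Conclusion and Future Work

The schema dependence that Picado et al. observed for A2 has a counterpart that affects every learner with Horn hypotheses, although composition and decomposition do not produce it. For connected, weakly acyclic dependencies with an unconstrained binary relation, closure under products is the exact boundary between polynomial-time learning and cost $2^{s^{\Omega(1)}}$. For query cost, there is no need to search the space of equivalent schemas, since $\mathcal S^+$ is always optimal up to a polynomial.

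The dichotomy does not classify disconnected dependencies, or schemas with only functional and cyclic inclusion dependencies. We have not optimized the exponent in the lower bounds. The learner of Section 7 uses exhaustive search, and it remains to find which classes of targets it can be made to learn efficiently.
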